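# The Gain of Curvelet-Wavelet Regularization for Compressed Sensing with Fourier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curvelet-wavelet regularization recovers an image with $N$ degrees of freedom from Fourier samples by minimizing $\lambda_c\|\Psi_c z\|_1+\lambda_w\|\Psi_w z\|_1$. We ask how many samples this sum can save over the better of its two terms. For scalar weights, fixed accuracy and radially non-increasing sampling densities, the largest saving is a factor $N^{1/4+o(1)}$.

The extremal images show a dotted, striped plane in perspective. Suppose that such a texture covers about $P$ pixels, where $N^{1/2+\varepsilon}\le P\le cN$. Then $PN^{-1/4+\varepsilon}$ random samples suffice for the suitably weighted sum. Either frame alone needs $cP$ samples for most of these textures, however the sampling set is chosen. The full saving requires $\lambda_w/\lambda_c=N^{-1/8+o(1)}$.

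Conversely, no image allows a saving beyond $N^{1/4}$ times a power of $\log N$. If a simple clipping of curvelet subbands is permitted, the saving is only polylogarithmic for images whose energy is spread evenly over all directions.

**Keywords:** Compressed sensing, Fourier sampling, curvelets, wavelets, simultaneous sparsity, sample complexity

## 1 Introduction

### 1.1 Background

Plonka and Ma [15] reconstruct images from incomplete Fourier data by penalizing curvelet and wavelet coefficients at the same time. They derive split Bregman iterations for this model and observe better reconstructions than with thresholding in one frame. The choice of the weights is left open.

Their motivation is that images contain both points and lines. The model, however, penalizes the *whole* image in each frame, so it is not evident that the second frame saves any samples. This leads to the question studied here:

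*By what factor can the two frames together reduce the number of Fourier samples, compared with the better single frame?*

### 1.2 The model

Let $\Gamma=\{\xi\in\mathbb Z^2:|\xi|_\infty\le n\}$ and $N=(2n+1)^2$. Images belong to the space $X$ of complex trigonometric polynomials on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with spectrum in $\Gamma$. For $\Omega\subset\Gamma$, let $\Phi$ be the orthogonal projection onto the frequencies in $\Omega$.

Let $\Psi_c$ and $\Psi_w$ be the curvelet and wavelet transforms of Subsection 2.1. As in the experiments of [15], the weights are scalars $\lambda_c,\lambda_w\ge0$, not both zero. We put
$$J(z)=\lambda_c\|\Psi_cz\|_1+\lambda_w\|\Psi_wz\|_1 .\tag{1.1}$$
The reconstruction model for an image $u$ is
$$\operatorname*{argmin}_{z\in X}\{J(z):\ \Phi z=\Phi u\}.\tag{1.2}$$

We call $z$ *$\Omega$-minimal* if $J(z)\le J(z+v)$ for all $v\in X$ with $\Phi v=0$. Solutions of (1.2) are $\Omega$-minimal. So are minimizers of $J(z)$ plus any data term depending on $\Phi z$, including those of the denoising model in [15].

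A random set $\Omega$ is a *radial scheme with $K$ samples* if $\mathbb E|\Omega|=K\ge1$ and $\mathbb P(\xi\in\Omega)$ is a non-increasing function of $|\xi|$. This includes uniform and polynomially decaying densities, and it implies
$$\mathbb P(\xi\in\Omega)\lesssim K(1+|\xi|)^{-2}.\tag{1.3}$$

Throughout, $0<\eta<1/20$ is fixed and $n\ge n_0(\eta)$. Constants in $\lesssim$ and $\asymp$ depend only on the frames and on two fixed functions $\chi,m$ chosen in Subsection 3.2. A quantity is *negligible*, written $O(n^{-\infty})$, if it is at most $C_{B,\eta}n^{-B}$ for every $B$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a function or the $\ell_p$ norm of a sequence.

### 1.3 Results and related work

In Section 3 we prove a recovery theorem for (1.2). It applies to an explicit family of textures covering about $P$ pixels, for any $N^{1/2+\eta}\lesssim P\le N/400$. Section 4 gives matching lower bounds. Table 1 collects the results.

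| Regularization in (1.2) | Number of samples |
|---|---|
| curvelets alone, or wavelets alone | at least $cP$ |
| both, with $\lambda_w=\lambda_c$ | at least $cP$ |
| both, with a suitable ratio $\lambda_w/\lambda_c\asymp N^{-1/8}$ | at most $CPN^{-1/4+3\eta}$ |
| both, with any scalar weights | at least $cPN^{-1/4}$ |

Table 1: Sample numbers for the textures (3.3). The upper bound holds for all textures at once. The lower bounds hold for every sampling set and 90% of the textures.

Up to arbitrarily small powers, the sum thus needs $N^{1/4}$ samples instead of $N^{1/2}$ for the smallest textures. For the largest it needs $N^{3/4}$ instead of a fixed fraction of all samples. Theorem 4.2 shows that, at fixed accuracy and for radial schemes, the exponent $1/4$ cannot be exceeded by any image.

The mechanism is geometric. A periodic pattern is a sum of plane waves. Perspective turns each family of parallel wave crests into a fan of straight lines, except for the crests parallel to the horizon. The fans are sparse in curvelets and spread over many directions, so few samples determine them. The horizontal crests all fall into one direction, where curvelets alone cannot recover them. A weak wavelet term recovers them from the empty space between the dots.

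Let us compare this with earlier work. Oymak and Hassibi [13] obtained a saving of logarithmic size for signals sparse in time and frequency. Oymak, Jalali, Fazel, Eldar and Hassibi [14] showed that a combination of norms cannot beat the smallest of certain lower bounds attached to the individual norms; see also [8, 12]. If the individual norms nearly attain these bounds, as they often do for Gaussian measurements, combining them gains little.

Our last row in Table 1 is the argument of [14] in the present setting. The new point is that curvelets alone miss this bound by a factor $N^{1/4}$, while the sum nearly attains it. We know of no earlier polynomial saving for (1.2) with scalar weights.

It is known that concentration in one direction obstructs Fourier sampling with directional frames [1, 10]. Our recovery proof combines a standard sampling inequality [6, 16] with the cluster coherence idea that Donoho and Kutyniok [4] used for image separation. The use of thin sets goes back to Donoho and Logan [5]. The weighted data norm in Subsection 4.2 follows Krahmer and Ward [9].

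## 2 Frames and random Fourier samples

### 2.1 Curvelets and wavelets

Take real windows $U_b\in C_c^\infty(\mathbb R^2)$ with $\sum_bU_b^2=1$. Each *subband* $b$ has a scale $j=j(b)\ge0$ and a unit direction $e_b$. We assume the following.

- On $\operatorname{supp}U_b$, we have $1+|\xi|\asymp2^j$ and $|\xi\cdot e_b^\perp|\lesssim2^{j/2}$.
- The derivatives satisfy $|\partial_{e_b}^k\partial_{e_b^\perp}^lU_b|\le C_{k,l}2^{-jk-jl/2}$.
- Any arc of length $2^{-j/2}$ contains the directions of $O(1)$ subbands of scale $j$.

The usual smooth polar curvelet windows have these properties. There are $O(2^{j/2})$ subbands of scale $j$, and each overlaps $O(1)$ others.

As in the wrapping transform [3], attach to $b$ a rectangular grid $G_b\subset\mathbb T^2$. It has $\asymp2^j$ points along the coordinate axis closer to $\pm e_b$ and $\asymp2^{j/2}$ points along the other axis. These numbers are taken large enough to exclude aliasing on $\operatorname{supp}U_b$. With $M_b=|G_b|\asymp2^{3j/2}$, the curvelets are
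$$\gamma_{b,y}(x)=M_b^{-1/2}\sum_{\xi\in\mathbb Z^2}U_b(\xi)e^{2\pi i\xi\cdot(x-y)},\qquad y\in G_b .$$
Define $v_b$ by $\hat v_b=U_b\hat v$. Then $\sum_y|\langle v,\gamma_{b,y}\rangle|^2=\|v_b\|_2^2$, so the curvelets form a Parseval frame.

The function $\gamma_{b,y}$ is the periodization of a function $\gamma^\circ_{b,y}$ on $\mathbb R^2$ satisfying, for all $k,l,B$,
$$|\partial_{e_b}^k\partial_{e_b^\perp}^l\gamma^\circ_{b,y}(x)|\le\frac{C_{k,l,B}\,2^{j(3/4+k+l/2)}}{(1+2^j|(x-y)\cdot e_b|)^B\,(1+2^{j/2}|(x-y)\cdot e_b^\perp|)^B}.\tag{2.1}$$
A *box* for $b$ is a rectangle with side $2^{-j}$ along $e_b$ and side $2^{-j/2}$ along $e_b^\perp$. It contains $O(1)$ points of $G_b$. Hence
$$\|\gamma_{b,y}\|_1\lesssim2^{-3j/4},\qquad\sum_y|\gamma_{b,y}(x)|\lesssim2^{3j/4}.\tag{2.2}$$

For $\Psi_w$ we use a periodized orthonormal tensor product basis $\{\psi_\nu\}$ of smooth Meyer wavelets or of $C^2$ Daubechies wavelets. A wavelet of scale $j$ and center $x_\nu$ is bounded by $C_B2^j(1+2^jd(x,x_\nu))^{-B}$. With smooth dyadic Littlewood-Paley filters $\Delta_j$, the Besov characterization [11, 17] reads
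$$\sum_\nu2^{(\alpha-1)j(\nu)}|\langle v,\psi_\nu\rangle|\asymp\sum_j2^{\alpha j}\|\Delta_jv\|_1,\qquad\alpha\in\{1,\tfrac32\}.\tag{2.3}$$

The Appendix verifies (2.1), the statement about boxes, and the following lemma.

**Lemma 2.1** *Let $v\in X$, $g\in C^2(\mathbb T^2)$ and $R\ge1$. Then*

*(a) $\sum_b2^{3j(b)/4}\|v_b\|_1\lesssim\|\Psi_cv\|_1\lesssim n\|v\|_2$;*

*(b) $\sum_y|\langle v,\gamma_{b,y}\rangle|\lesssim2^{-j(b)/4}\|\Psi_wv\|_1$ for each $b$;*

*(c) $\|\Psi_wg\|_1\lesssim R\|g\|_1+R^{-1}\|\nabla^2g\|_1$. In particular, $\|\Psi_wv\|_1\lesssim n\|v\|_1$ and $\|\Psi_w\gamma_{b,y}\|_1\lesssim2^{j(b)/4}$.*

### 2.2 A sampling inequality

The next inequality is standard for uniform sampling [6, 16]. Since we need variable densities, we include a proof. It uses Maurey's empirical method and level sets, in the spirit of [2, 7].

**Lemma 2.2** *Let $\Omega$ contain each $\xi\in\Gamma$ independently with probability $p(\xi)$. With probability at least $1-1/N$, all $v\in X$ satisfy*
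$$\sum_{\xi\in\Gamma}p(\xi)|\hat v(\xi)|^2\lesssim\sum_{\xi\in\Omega}|\hat v(\xi)|^2+\|v\|_1^2\log^3N .$$

**Proof.** Let $\|v\|_1=1$, and let $\tau\in[N^{-1/2}/2,1]$ be dyadic. The function $\hat v$ is an expectation of functions $\xi\mapsto e^{2\pi i(\beta-\xi\cdot x)}$. By Hoeffding's inequality, some average of $\lceil C\tau^{-2}\log N\rceil$ such functions is within $\tau/8$ of $\hat v$ on $\Gamma$.

Round all $\beta$ and $x$ to multiples of $N^{-3}$. We obtain a function $g$ with $|g-\hat v|\le\tau/4$ on $\Gamma$. It belongs to a family, independent of $v$, with at most $\exp(C\tau^{-2}\log^2N)$ members. For $E_g=\{\xi\in\Gamma:|g(\xi)|\ge3\tau/4\}$ we have
$$\{|\hat v|\ge\tau\}\subset E_g\subset\{|\hat v|\ge\tau/2\}.$$

Write $p(E)=\sum_{\xi\in E}p(\xi)$. Chernoff's inequality gives $\mathbb P(|E\cap\Omega|\le p(E)/2)\le e^{-p(E)/8}$. By a union bound, with probability at least $1-1/N$,
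$$p(E_g)\le2|E_g\cap\Omega|+C'\tau^{-2}\log^2N$$
for all $\tau$ and $g$. Multiply by $\tau^2$ and sum over the $O(\log N)$ levels. The frequencies with $|\hat v|<N^{-1/2}$ contribute at most $1$. □

## 3 Recovery with two frames

### 3.1 Images concentrated on thin sets

Put $r=n^{-1+\eta}$, and let $E_r$ denote the $r$-neighborhood of a closed set $E\subset\mathbb T^2$. We call $E$ *$\rho$-thin* if $E_r$ occupies at most a fraction $\rho$ of every line segment of length $n^{-1/2}$.

Call a wavelet *coarse* if $2^j<n^{1-\eta/2}$. Let $T(E)$ consist of the coarse wavelets and those with $d(x_\nu,E)\le r/3$. For $g\in L^1$, the decay of the wavelets gives
$$\sum_{\nu\text{ coarse}}|\langle g,\psi_\nu\rangle|\lesssim n^{1-\eta/2}\|g\|_1,\qquad\sum_{\substack{\nu\text{ not coarse}\\ d(x_\nu,\operatorname{supp}g)\ge r/3}}|\langle g,\psi_\nu\rangle|=O(n^{-\infty})\|g\|_1 .\tag{3.1}$$
Indeed, scale $j$ contributes $O(2^j)\|g\|_1$ to the first sum. It contributes at most $C_B2^j(2^jr)^{2-B}\|g\|_1$ to the second, where $2^jr\ge n^{\eta/2}$.

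**Lemma 3.1** *If $E$ is $\rho$-thin and $v\in X$, then*
$$\|(\Psi_wv)_{T(E)}\|_1\le(C_1\rho+o(1))\,n^{1/4}\|\Psi_cv\|_1,$$
*where $C_1$ depends only on the frames and $o(1)$ is uniform in $E$ and $v$.*

**Proof.** Expand $v$ in curvelets. It suffices to bound $\|(\Psi_w\gamma)_{T(E)}\|_1$ for one curvelet $\gamma$ with $2^j\lesssim n$. If $2^j<n^{1-\eta/4}$, Lemma 2.1(c) gives $o(n^{1/4})$.

Otherwise, the coarse wavelets contribute $O(n^{1-\eta/2}2^{-3j/4})=o(n^{1/4})$. Choose a smooth cutoff $\zeta$ that equals $1$ on $E_{2r/3}$, is supported in $E_r$, and has $|\nabla^k\zeta|\lesssim r^{-k}\le2^{jk}$ for $k\le2$. By (3.1), $(1-\zeta)\gamma$ contributes negligibly to the remaining wavelets in $T(E)$.

Let $H$ be the right side of (2.1) for $k=l=0$ and $B=2$. Extend $E_r$ periodically. Lemma 2.1(c) with $R=2^j$ yields
$$\|\Psi_w(\zeta\gamma)\|_1\lesssim2^j\int_{E_r}H .$$
On a segment of length $n^{-1/2}$ parallel to $e_b^\perp$, the function $H$ varies by a bounded factor. Thinness therefore gives $\int_{E_r}H\lesssim\rho\int H\lesssim\rho2^{-3j/4}$. □

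Let $\mathcal A=\{\xi:n/20\le|\xi|\le n\}$. For a line $\mathcal L$ through the origin, let $\mathcal H(\mathcal L)$ be the set of subbands whose support meets
$$\{\xi\in\mathcal A:\operatorname{dist}(\xi,\mathcal L)\le\sqrt n\}.$$
There are $O(1)$ such subbands, and they have $2^j\asymp n$. The following theorem requires no sparsity in them. It also sets no limit, beyond thinness, on the number of active wavelets.

**Theorem 3.2** *There are constants $A,\rho,C>0$, depending only on the frames, with the following property. Let*
$$\lambda_c=1,\qquad\lambda_w=An^{-1/4},\tag{3.2}$$
*and sample the frequencies independently with probabilities at least $C\sigma\log^3N$, where $\sigma>0$. Then, with probability at least $1-1/N$,*
$$J(z-u)\lesssim\|(\Psi_cu)_{S^c}\|_1+\lambda_w\|(\Psi_wu)_{T(E)^c}\|_1+n\|\Phi(z-u)\|_2$$
*holds simultaneously for all of the following:*

- *all $u,z\in X$ with $J(z)\le J(u)$;*
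- *all $\rho$-thin sets $E$;*
- *all curvelet index sets $S$ which, for some line $\mathcal L$, have at most $\sigma M_b$ elements in each subband $b\notin\mathcal H(\mathcal L)$.*

**Proof.** Assume the event of Lemma 2.2. Let $J_\Sigma$ be the part of $J$ indexed by $S$ and $T(E)$, and let $J_{\Sigma^c}=J-J_\Sigma$.

1. Let $v\in X$ with $\Phi v=0$. Then also $\Phi v_b=0$. By Cauchy-Schwarz, Lemma 2.2 and Lemma 2.1(a), the indices of $S$ outside $\mathcal H(\mathcal L)$ contribute at most
$$\sum_b\sqrt{\sigma M_b}\,\|v_b\|_2\lesssim C^{-1/2}\sum_bM_b^{1/2}\|v_b\|_1\lesssim C^{-1/2}\|\Psi_cv\|_1 .$$
For large $C$, this is at most $\frac18\|\Psi_cv\|_1$.

By Lemma 2.1(b), the subbands in $\mathcal H(\mathcal L)$ contribute at most $C_2n^{-1/4}\|\Psi_wv\|_1$. With $A=4C_2$, this equals $\frac14\lambda_w\|\Psi_wv\|_1$.

Take $\rho=1/(16AC_1)$. Lemma 3.1 gives $\lambda_w\|(\Psi_wv)_{T(E)}\|_1\le\frac18\|\Psi_cv\|_1$ for large $n$. Adding the three bounds, we find $J_\Sigma(v)\le\frac14J(v)$.

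2. Now let $v=z-u$. Applying step 1 to $v-\Phi v$ gives
$$J_\Sigma(v)\le\tfrac14J(v)+\tfrac54J(\Phi v).$$
The assumption $J(u+v)\le J(u)$ and the triangle inequality give $J(v)\le2J_\Sigma(v)+2J_{\Sigma^c}(u)$. Hence $J(v)\le4J_{\Sigma^c}(u)+5J(\Phi v)$. Finally, $J(\Phi v)\lesssim n\|\Phi v\|_2$ by Lemma 2.1. □

### 3.2 Textures in perspective

Fix a nonzero real function $\chi\in C_c^\infty((1,2)^2)$. Fix also a smooth $\mathbb Z^2$-periodic function $m\ge0$ with mean $1$, supported within distance $\rho_1$ of $\mathbb Z^2$. The constant $\rho_1\le1/4$ will be a small multiple of $\rho$. Let
$$\omega=n^{1-2\eta},\qquad n^{-1/2+\eta}\le\ell\le\tfrac1{20},\qquad P=\ell^2N .$$
For $s\in[1,2]$ and a rotation $R_\theta$, introduce coordinates $t$ by $x=\ell sR_\theta t$, and put
$$u^\circ(x)=\chi(t)\;m\Big(\frac{\omega\ell t_1}{t_2},\frac{\omega\ell}{t_2}\Big)\cos\frac{\pi n\ell}{t_2}.\tag{3.3}$$
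The map $t\mapsto(t_1/t_2,1/t_2)$ is the perspective map of a plane with horizon $t_2=0$. The factor $m$ describes dots on that plane, and the cosine describes stripes.

The support of $u^\circ$ lies in $|x|\le6\ell$, so we regard $u^\circ$ as a function on $\mathbb T^2$. The *texture* $u\in X$ is its Fourier series restricted to $\mathcal A$. Define $h^\circ$ and $h$ in the same way, with $m$ replaced by its average $\bar m$ over the first variable. Thus $h$ consists of the crests parallel to the horizon.

**Lemma 3.3** *The following statements hold uniformly in $\ell,s,\theta$.*

*(a) The differences $u-u^\circ$ and $h-h^\circ$ are negligible in every $C^k$ norm. For $g\in\{u,h\}$, we have $\|g\|_\infty\lesssim1$, $\|g\|_1\lesssim\ell^2$ and $\|g\|_2\asymp\ell$.*

*(b) If $\rho_1/\rho$ is sufficiently small, then $\operatorname{supp}u^\circ$ is $\rho$-thin.*

*(c) The coefficient $\hat h(\xi)$ is negligible if $\xi$ has distance more than $\sqrt n$ from $\mathcal L=\mathbb R\,R_\theta(0,1)$.*

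*(d) In each subband, all but $O(\ell^2n^{1+5\eta})$ curvelet coefficients of $u-h$ are negligible.*

**Proof.** (a) Write the cosine as a sum of two exponentials. The remaining amplitude has $k$-th derivatives $O(\omega^k)$ in $x$, since $\ell^{-1}\le\omega$. The gradient of $n\ell/(2t_2)$ has length in $[n/16,n/2]$.

For $\xi\notin\mathcal A$, the phase $\pm n\ell/(2t_2)-\xi\cdot x$ therefore has gradient of length $\gtrsim n+|\xi|$. Its derivatives of order $k\ge2$ are $O(n\ell^{1-k})$. Each integration by parts gains a factor $\omega/(n+|\xi|)$, which proves the first assertion.

The upper bounds on the norms follow. Since $\omega\ell\to\infty$ and $n/\omega\to\infty$, averaging over the two oscillations gives
$$(\ell s)^{-2}\|h^\circ\|_2^2\to\tfrac12\|\chi\|_2^2\,\|\bar m\|_2^2>0 .$$
The same holds for $u^\circ$, with $m$ in place of $\bar m$.

(b) On the support of $\chi$, the map $x\mapsto\omega\ell(t_1/t_2,1/t_2)$ multiplies distances by a factor $\asymp\omega$. So $\operatorname{supp}u^\circ$ consists of pieces of diameter $O(\rho_1/\omega)$ at mutual distance $\gtrsim1/\omega$. The same is true of its $r$-neighborhood, because $r\omega\to0$. A segment of length $n^{-1/2}\ge1/\omega$ meets $O(\omega n^{-1/2})$ pieces, in total length $O(\rho_1n^{-1/2})$.

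(c) Derivatives of $h^\circ$ perpendicular to $\mathcal L$ act only on $\chi$. Each integration by parts in this direction gains a factor $(\ell\sqrt n)^{-1}\le n^{-\eta}$.

(d) Only subbands with $2^j\asymp n$ contribute. Expand $m$ in its Fourier series, with frequencies $k=(k_1,k_2)$. Up to a negligible error, $u-h$ is a linear combination, with bounded coefficients, of the $O(n^{2\eta})$ functions
$$g=\chi(t)e^{2\pi i\phi},\qquad\phi=\ell\,\frac{a+\beta t_1}{t_2},\qquad a=\pm\frac n2+\omega k_2,\quad\beta=\omega k_1,$$
where $|k|\le n^\eta$ and $k_1\ne0$.

Fix $g$ and a subband $b$. Represent $y$ in $[-\frac12,\frac12)^2$. Since $6\ell\le0.3$, we may replace $\gamma_{b,y}$ by $\gamma^\circ_{b,y}$ at negligible cost. Let $\partial$ be differentiation in $x$ along $e_b^\perp$, and let $d=R_{-\theta}e_b^\perp$. A calculation gives
$$\partial\phi=\frac{Q(t)}{s\,t_2^2},\qquad Q(t)=\beta(d_1t_2-d_2t_1)-ad_2,\qquad\partial Q=0 .\tag{3.4}$$

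Thus $Q$ is constant on every line parallel to $e_b^\perp$. On such a line we integrate by parts, using
$$e^{2\pi i\phi}=\frac{s\,t_2^2}{2\pi iQ}\,\partial e^{2\pi i\phi}.$$
Each derivative of $\chi$, $t_2$ or $\gamma^\circ_{b,y}$ costs a factor $O(\sqrt n)$, by (2.1) and $\ell^{-1}\le\sqrt n$. Hence the lines with $|Q|\ge n^{1/2+\eta}$ contribute negligibly to $\langle g,\gamma^\circ_{b,y}\rangle$.

Since $|\nabla_tQ|=|\beta|\ge\omega$, the remaining lines form a strip parallel to $e_b^\perp$ of width at most $4\ell n^{-1/2+3\eta}$. By (2.1), the coefficient is negligible unless $|y|\le7\ell$ and $y$ lies within $n^{-1+\eta}$ of this strip.

These points lie in a rectangle of size $O(\ell n^{-1/2+3\eta})\times O(\ell)$, aligned with the boxes for $b$. It contains $O(\ell^2n^{1+3\eta})$ grid points. Summing over the functions $g$ proves (d). □

**Theorem 3.4** *Use the weights (3.2), and sample each frequency independently with probability $\ell^2n^{-1/2+6\eta}$. The expected number of samples is $\asymp PN^{-1/4+3\eta}$. With probability at least $1-1/N$, for all $s$ and $\theta$, every solution $z$ of (1.2) for the texture $u$ satisfies*
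$$\|z-u\|_2\le J(z-u)=O(n^{-\infty}).$$

**Proof.** Let $E=\operatorname{supp}u^\circ$. Let $S$ consist of all indices in $\mathcal H(\mathcal L)$ and the exceptional indices of Lemma 3.3(d). Theorem 3.2 applies with $\sigma\asymp\ell^2n^{-1/2+5\eta}$.

The image $u$ has $O(N)$ nonzero curvelet coefficients. Those outside $S$ are negligible by Lemma 3.3(c),(d). The wavelet tail of $u^\circ$ is negligible by (3.1), and that of $u-u^\circ$ is negligible by Lemma 2.1(c). □

## 4 Comparison with a single frame

### 4.1 Lower bounds for the textures

Part (a) of the next theorem concerns all $\Omega$-minimal images. It therefore cannot be avoided by changing the data term.

**Theorem 4.1** *There are constants $c,\delta_0>0$ with the following property. Let $u$ be a texture, and consider either of two situations:*

- *$\Omega$ is any set of $K$ frequencies, and $(s,\theta)$ is uniformly distributed;*
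- *$(s,\theta)$ is fixed, and $\Omega$ is a radial scheme with $K$ samples.*

*With probability at least $9/10$, the following statements hold for all weights.*

*(a) Let $K\le cP$. If $\lambda_c=0$ or $\lambda_w\le cn^{-1/4}\lambda_c$, then every $\Omega$-minimal $z$ satisfies $\|z-u\|_2>\delta_0\|u\|_2$.*

*(b) If a solution $z$ of (1.2) satisfies $\|z-u\|_2\le\frac12\|u\|_2$, then*
$$K\ge cP\left(\frac{\lambda_cn^{-1/4}+\lambda_w}{\lambda_c+\lambda_w}\right)^2 .$$

**Proof.** 1. We first show that, with probability at least $9/10$,
$$\|\Phi u\|_2+\|\Phi h\|_2\lesssim\ell\sqrt{K/N}.\tag{4.1}$$
Let $F$ be the Fourier transform on $\mathbb R^2$ of $u^\circ$ for $s=1$ and $\theta=0$. For $\xi\in\mathcal A$ we have $\hat u(\xi)=s^2F(sR_{-\theta}\xi)$. Polar coordinates and Plancherel's theorem give
$$\int_1^2\!\!\int_0^{2\pi}|\hat u(\xi)|^2\,d\theta\,ds\le8|\xi|^{-2}\|F\|_2^2\lesssim\ell^2/N .$$
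So $\mathbb E\|\Phi u\|_2^2\lesssim\ell^2K/N$ in the first situation. In the second, this follows from (1.3). The same argument applies to $h$, and Markov's inequality gives (4.1).

2. Let $g\in\{u,h\}$. It is bounded and has spectrum in $\mathcal A$. By (2.2) and (2.3), every $v\in X$ satisfies
$$\|\Psi_cv\|_1\gtrsim n^{3/4}|\langle v,g\rangle|,\qquad\|\Psi_wv\|_1\gtrsim n|\langle v,g\rangle|.\tag{4.2}$$
In case (b) we have $|\langle z,u\rangle|\gtrsim\ell^2$. Since $\Phi u$ is feasible,
$$\ell^2n(\lambda_cn^{-1/4}+\lambda_w)\lesssim J(z)\le J(\Phi u)\lesssim(\lambda_c+\lambda_w)\,n\ell\sqrt{K/N}.$$
This proves (b).

3. For (a), suppose that $\|z-u\|_2\le\delta_0\|u\|_2$. We construct an image with the same samples as $z$ and a smaller value of $J$. By (4.1), $\|\Phi u\|_2+\|\Phi h\|_2\lesssim\sqrt c\,\ell^2$. For sequences $x,a$ and any index set $I$, the triangle inequality gives
$$\|x-a\|_1-\|x\|_1\le2\|(x-a)_I\|_1+2\|a_{I^c}\|_1-\|a\|_1 .\tag{4.3}$$

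First let $\lambda_c=1$ and $\lambda_w\le cn^{-1/4}$. Take
$$I=\{(b,y):b\in\mathcal H(\mathcal L),\ |y|\le7\ell\},\qquad|I|\lesssim\ell^2n^{3/2}.$$
The coefficients of $h$ outside $I$ are negligible, by Lemma 3.3(a),(c) and (2.1). By (4.2), $\|\Psi_ch\|_1\gtrsim\ell^2n^{3/4}$. Each coefficient of $u-h$ is $O(n^{-3/4})$, so Lemma 3.3(d) yields
$$\|(\Psi_c(z-h))_I\|_1\lesssim|I|^{1/2}\delta_0\ell+\ell^2n^{1/4+5\eta}\lesssim(\delta_0+o(1))\ell^2n^{3/4}.$$
For small $\delta_0$, inequality (4.3) now gives, with a constant $c_1>0$,
$$\|\Psi_c(z-h)\|_1\le\|\Psi_cz\|_1-c_1\ell^2n^{3/4}.$$

Up to a negligible error, $\Phi h$ occupies only the $O(1)$ subbands in $\mathcal H(\mathcal L)$. Therefore $\|\Psi_c\Phi h\|_1\lesssim\sqrt c\,\ell^2n^{3/4}$. Lemma 2.1(c) also gives $\lambda_w\|\Psi_w(h-\Phi h)\|_1\lesssim c\,\ell^2n^{3/4}$. For small $c$ we obtain $J(z-h+\Phi h)<J(z)$.

4. Finally let $\lambda_c=0$. Let $I$ index the non-coarse wavelets with $2^j\le Dn$ and $d(x_\nu,0)\le7\ell$, where $D$ is a large constant. Then $|I|\lesssim D^2\ell^2n^2$.

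Use (3.1) for coarse and distant wavelets, and (2.3) with $\alpha=3/2$ for the scales $2^j>Dn$. This gives
$$\|(\Psi_wu)_{I^c}\|_1\lesssim(D^{-1/2}+o(1))\,n\ell^2 .$$
Moreover,
$$\|\Psi_wu\|_1\gtrsim n\ell^2,\qquad\|(\Psi_w(z-u))_I\|_1\lesssim D\delta_0n\ell^2,\qquad\|\Psi_w\Phi u\|_1\lesssim\sqrt c\,n\ell^2 .$$
Choose $D$ large, and then $\delta_0$ and $c$ small. By (4.3), $J(z-u+\Phi u)<J(z)$. □

**Remark.** The theorem also locates the correct weights. To recover these textures by (1.2) from the number of samples in Theorem 3.4, one must have
$$n^{-1/4}\lesssim\lambda_w/\lambda_c\lesssim n^{-1/4+3\eta}.$$
The equal weights used in [15] require $K\gtrsim P$.

### 4.2 The largest possible gain

We now consider arbitrary images. Given $K'\ge1$, let $\Omega'$ contain each frequency independently with probability
$$q(\xi)=\min\{1,K'(1+|\xi|)^{-2}\}.$$
This is a radial scheme with $O(K'\log N)$ samples. Put $\|v\|_{\Omega'}^2=\sum_{\xi\in\Omega'}|\hat v(\xi)|^2/q(\xi)$, and consider the single-frame model
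$$\operatorname*{argmin}_{z\in X}\{\|\Psi z\|_1:\ \|z-u\|_{\Omega'}\le4\delta\}.\tag{4.4}$$
Its solutions are $\Omega'$-minimal, so Theorem 4.1(a) applies to them.

For $\kappa\ge1$, let $\kappa_b=(\kappa2^{-j(b)/2})^{1/2}$. To *clip* $z$, replace each $z_b$ by its projection $\tilde z_b$ onto the $L^2$ ball of radius $\kappa_b$, and form $\sum_b(\tilde z_b)_b$. This uses only the curvelet frame.

**Theorem 4.2** *Let $u\in X$, $\|u\|_2=1$ and $0<\delta<1$. Let $\Omega$ be a radial scheme with $K$ samples. Suppose that, with probability at least $1/2$, problem (1.2) has a solution within $L^2$ distance $\delta$ of $u$ for some scalar weights. Then there is $\Psi\in\{\Psi_c,\Psi_w\}$ for which the following statements hold with probability at least $9/10$ over $\Omega'$.*

*(a) If $K'\ge\delta^{-2}N^{1/4}K\log^4N$, then every solution $z$ of (4.4) satisfies $\|z-u\|_2\lesssim\delta$.*

*(b) If $\|u_b\|_2\le\kappa_b$ for all $b$, then $K'\ge\delta^{-4}\kappa K\log^4N$ suffices, provided that $z$ is clipped when $\Psi=\Psi_c$.*

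**Proof.** 1. By (1.3), (2.3) and Cauchy-Schwarz,
$$\mathbb E\|\Psi_c\Phi u\|_1\lesssim\sqrt K\sum_b2^{-j(b)/4}\|u_b\|_2,\qquad\mathbb E\|\Psi_w\Phi u\|_1\lesssim\sqrt K\sum_j\|\Delta_ju\|_2 .\tag{4.5}$$
Both right sides are $O(\sqrt{K\log N})$. By Markov's inequality, some successful $\Omega$ satisfies these bounds up to a constant. The corresponding solution $z_0$ has $\|z_0-u\|_2\le\delta$ and
$$J(z_0)\le J(\Phi u)\lesssim(\lambda_c+\lambda_w)\sqrt{K\log N}.$$
Thus $\|\Psi z_0\|_1\lesssim\sqrt{K\log N}$ for one of the two frames. Fix this frame and $z_0$.

2. We have $\mathbb E\|z_0-u\|_{\Omega'}^2\le\delta^2$. So, with probability at least $9/10$, the image $z_0$ is feasible in (4.4) and Lemma 2.2 holds for $\Omega'$. Then $v=z-z_0$ satisfies
$$\|v\|_{\Omega'}\le8\delta,\qquad\|\Psi v\|_1\lesssim\sqrt{K\log N}.$$

Put $\mu=(\log^3N/K')^{1/2}$. If $g\in X$ has spectrum in a shell $1+|\xi|\asymp2^j$, then
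$$\|g\|_2\lesssim\|g\|_{\Omega'}+\mu2^j\|g\|_1 .\tag{4.6}$$
Indeed, frequencies with $q=1$ are sampled. At the other frequencies of the shell, $q\asymp K'4^{-j}$. Apply Lemma 2.2 and use $4^j/K'\lesssim1/q$.

If $\Psi=\Psi_w$, apply (4.6) to the functions $\Delta_jv$. By (2.3),
$$\|v\|_2\lesssim\delta+\mu\|\Psi_wv\|_1,\tag{4.7}$$
which proves both assertions in this case.

3. If $\Psi=\Psi_c$, put $a_b=2^{3j(b)/4}\|v_b\|_1$. Lemma 2.1(a) gives $\sum_ba_b\lesssim\sqrt{K\log N}$. By (4.6),
$$\|z_b-u_b\|_2\lesssim\epsilon_b+\mu2^{j(b)/4}a_b,\qquad\epsilon_b=\|(z_0-u)_b\|_2+\|v_b\|_{\Omega'},$$
where $\sum_b\epsilon_b^2\lesssim\delta^2$. Hence $\|z-u\|_2\lesssim\delta+\mu n^{1/4}\sqrt{K\log N}$, proving (a).

In case (b), $\|\tilde z_b-u_b\|_2\le\min\{\|z_b-u_b\|_2,2\kappa_b\}$. Subband synthesis is a contraction. The squared error after clipping is therefore at most a constant times
$$\sum_b\big(\epsilon_b^2+\kappa_b\,\mu2^{j(b)/4}a_b\big)\lesssim\delta^2+\mu\sqrt{\kappa K\log N}\lesssim\delta^2 .\qquad\square$$

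At fixed accuracy, the gain is thus at most $O(N^{1/4}\log^5N)$. Theorems 3.4 and 4.1 show that the exponent is sharp for every sufficiently small fixed $\delta$.

Part (b) applies with $\kappa=O(1)$ whenever $|\hat u(\xi)|\lesssim(1+|\xi|)^{-1}$. Examples are normalized bandlimited versions of a point, a fixed circle and a fixed disc.

Our smallest textures use about $N^{1/4}$ samples and give a nearly quadratic saving. For images at one scale, with success measured in the norm $J$, both features are extremal.

**Theorem 4.3** *Let $u\in X$ have $\|u\|_2=1$ and spectrum in $R/20\le|\xi|\le R$, where $R\ge1$. Let $\Omega$ be a radial scheme with $K$ samples. Suppose that, with probability at least $1/2$, problem (1.2) has a solution with $J(z-u)\le\frac12J(u)$.*

*Then, for $0<\delta<1$, model (4.4) with wavelets alone and $K'=\delta^{-2}K^2\log^3N$ has error $O(\delta)$ with probability at least $9/10$. If $K\le c\sqrt R$ for a sufficiently small constant $c$, then $K^2$ can be replaced by $K$.*

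**Proof.** Only $O(1)$ scales and $O(\sqrt R)$ subbands occur in (4.5). Also, $\sum_b\|u_b\|_2\le\|\Psi_cu\|_1$. For some successful $\Omega$ we therefore have
$$J(u)\le2J(z)\le2J(\Phi u)\lesssim\sqrt K\Big(\lambda_c\min\{1,R^{-1/4}\|\Psi_cu\|_1\}+\lambda_w\Big).$$
Comparing the two terms on each side, either $\|\Psi_wu\|_1\lesssim\sqrt K$, or both $\|\Psi_cu\|_1\lesssim\sqrt K$ and $R^{1/4}\lesssim\sqrt K$.

The second alternative is impossible for $K\le c\sqrt R$. When it holds, Lemma 2.1(c) gives $\|\Psi_wu\|_1\lesssim R^{1/4}\|\Psi_cu\|_1\lesssim K$. Now apply (4.7) with $z_0=u$. □

## 5 Conclusions

For scalar weights, radial schemes and fixed accuracy, curvelet-wavelet regularization can save a factor $N^{1/4+o(1)}$ over the better single frame, and no more. This factor is the number of curvelet directions at the finest scale.

The saving arises when one direction carries more information than its samples can resolve. In our examples, a wavelet term of relative weight about $N^{-1/8}$ lets the other directions supply what is missing.

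The results are asymptotic and concern exact minimizers. We have not tested them numerically or estimated the constants. The analysis does not cover general diagonal weights, and it does not determine the largest gain for exact recovery.

## A Appendix: Estimates for the two frames

By Poisson summation, $\gamma_{b,y}$ is the periodization of
$$\gamma^\circ_{b,y}(x)=M_b^{-1/2}\int U_b(\xi)e^{2\pi i\xi\cdot(x-y)}\,d\xi .$$
Rescale $\xi$ by $2^j$ along $e_b$ and by $2^{j/2}$ along $e_b^\perp$. The windows then have uniformly bounded supports and derivatives, and integration by parts gives (2.1).

A box has diameter $O(2^{-j/2})$, so it meets $O(1)$ of the finely spaced rows of $G_b$. It cuts each such row in an interval of length at most $\sqrt2\,2^{-j}$. Hence it contains $O(1)$ grid points.

**Proof of Lemma 2.1.** (a) The filter $v\mapsto v_b$ has kernel $M_b^{1/2}\gamma_{b,0}$, whose $L^1$ norm is $O(1)$. Expanding $v$ in curvelets gives
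$$\|v_b\|_1\lesssim2^{-3j(b)/4}\sum_{b'\text{ overlapping }b}\ \sum_y|\langle v,\gamma_{b',y}\rangle| .$$
Summation over $b$ proves the first inequality. The second holds because $v$ has only $O(N)$ nonzero curvelet coefficients.

(b) Only the functions $\Delta_iv$ with $|i-j|=O(1)$ contribute. By (2.2), the sum is at most a constant times $2^{3j/4}\sum_{|i-j|=O(1)}\|\Delta_iv\|_1$. Now use (2.3).

(c) In (2.3), use $\|\Delta_jg\|_1\lesssim\|g\|_1$ for $2^j\le R$ and $\|\Delta_jg\|_1\lesssim4^{-j}\|\nabla^2g\|_1$ for $2^j>R$. The two special cases follow from Bernstein's inequality and (2.2). □

## References

[1] G. S. Alberti, A. Felisi, I. Güleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020 (2026).

[2] J. Bourgain, An improved estimate in the restricted isometry problem, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. **2116**, 65-70 (2014).

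[3] E. Candès, L. Demanet, D. Donoho, L. Ying, Fast discrete curvelet transforms, Multiscale Model. Simul. **5** (3), 861-899 (2006).

[4] D. Donoho, G. Kutyniok, Microlocal analysis of the geometric separation problem, Commun. Pure Appl. Math. **66** (1), 1-47 (2013).

[5] D. Donoho, B. Logan, Signal recovery and the large sieve, SIAM J. Appl. Math. **52** (2), 577-591 (1992).

[6] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. **24** (3), 1075-1095 (2008).

[7] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, Proc. ACM-SIAM Symposium on Discrete Algorithms (2016).

[8] M. Kliesch, S. Szarek, P. Jung, Simultaneous structures in convex signal recovery – revisiting the convex combination of norms, arXiv:1904.07893 (2019).

[9] F. Krahmer, R. Ward, Stable and robust sampling strategies for compressive imaging, IEEE Trans. Image Process. **23** (2), 612-622 (2014).

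[10] G. Kutyniok, W.-Q Lim, Optimal compressive imaging of Fourier data, SIAM J. Imaging Sci. **11** (1), 507-546 (2018).

[11] Y. Meyer, Wavelets and Operators, Cambridge University Press, 1992.

[12] C. Mu, B. Huang, J. Wright, D. Goldfarb, Square deal: lower bounds and improved relaxations for tensor recovery, Proc. International Conference on Machine Learning (2014).

[13] S. Oymak, B. Hassibi, Recovering jointly sparse signals via joint basis pursuit, arXiv:1202.3531 (2012).

[14] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, IEEE Trans. Inform. Theory **61** (5), 2886-2908 (2015).

[15] G. Plonka, J. Ma, Curvelet-wavelet regularized split Bregman iteration for compressed sensing, Int. J. Wavelets Multiresolut. Inf. Process. **9** (1), 79-110 (2011).

[16] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Commun. Pure Appl. Math. **61** (8), 1025-1045 (2008).

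[17] H. Triebel, Function Spaces and Wavelets on Domains, European Mathematical Society, 2008.
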